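# The Worst-Case Gap to the Rate-Distortion Function With Applications to One-Shot and Block Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural estimates of the rate-distortion function $R(D)$ place one-shot image compressors several bits above it. We determine how large the unavoidable part of such a gap can be under squared error. Consider sources on $\mathbb R^m$ with $R(D)\le r$, where $r\ge1$, coded $M$ samples at a time. The worst-case excess of the best code over $MR(D)$ is
$$\ln\min\{Mr,\ \sqrt{Mrm},\ m\sqrt M\}$$
nats, up to an absolute additive constant. In particular, the one-shot entropy gap never exceeds $\log_2m+3.3$ bits, whatever the source and the rate. Earlier bounds that are uniform in both grow linearly in $m$. The worst case is asymptotically twice that of Gaussian sources. The upper bounds come from changing the entropy model of a reverse channel code. The change works with any generator, and gives an overhead that depends on the slope of the rate-distortion curve instead of its height.

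## I. Introduction

Learned compressors usually encode one image at a time, while the rate-distortion function describes long blocks. Lei, Hassani and Saeedi Bidokhti [1] compared the two on real data. Their estimator, NERD, fits a generator to the optimal reproduction distribution, and their code, NERD-RCC, uses samples from that generator as a codebook. Both this code and neural compressors operated several bits above the estimated curve. Coding four images jointly narrowed the gap at low rates. How much of the gap is inherent was left open.

Let $X\sim P_X$ take values in $\mathbb R^m$, let $\mathsf d(x,y)=\|x-y\|^2$, and let
$$R(D)=\inf_{P_{Y|X}:\ \mathbb E\,\mathsf d(X,Y)\le D}I(X;Y).\tag{1}$$
The comparison in [1] has three parameters: the dimension $m$, the rate, and the number $M$ of samples coded together. We ask how far the *best* code can be from $MR(D)$, as a function of all three.

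### A. Existing Bounds Do Not Match

The guarantee used in [1], due to Li and El Gamal [2], bounds the gap by $\ln(1+MR(D))+O(1)$. This diverges as $D\to0$, even for a scalar Gaussian. Dithered quantization [3], [4] gives a bound that does not depend on the rate, but it charges up to $0.755$ bit per coordinate. In the other direction, high-resolution theory [5] gives a gap of $\frac12\ln(mM)+O(1)$ for regular densities as $D\to0$.

For $M=1$, these results place the worst case over all sources and rates between about $\frac12\ln m$ and a constant times $m$. Neither end turns out to be correct.

### B. Related Work

Gaps logarithmic in the rate go back to Posner and Rodemich [6]; see [7] for a refinement of [2]. For a fixed source, redundancy of order $\ln M$ is studied in [8], [9], with source-dependent remainders. Kostina [10] gives nonasymptotic bounds for regular densities at low distortion.

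The closest work is on channel simulation. Its overhead is governed by the variation of the information density given the channel output. This principle appears in the lower bound of [2] and in the singular/nonsingular dichotomy of Sriramu and Wagner [11]. Flamich, Hill, Alajaji and Linder [12] characterize operational lossy coding rates at every blocklength by a variational quantity, the functional rate-distortion function. Proposition 1 below is a convenient form of the principle, which we do not claim as new. Our contribution is to determine how large the variation can be for squared error.

Randomizing the size of the information density is the idea behind the channel simulation lower bounds in [2], [13]. Those bounds prescribe the channel, whereas a quantizer may place its points anywhere in $\mathbb R^m$. To cover all placements, we combine a converse in the style of [14], [15] with Esseen's smoothing argument [16].

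### C. Contributions

- We determine the worst-case gap, up to an absolute constant, for every dimension, every block size and every rate bound $r\ge1$.
- We show that every source has gap at most $\ln m+\frac12\ln M+2.28$ nats at every distortion.
- We give an entropy model for NERD-RCC whose overhead is at most $\ln(1+\beta D)+3.5$ nats for any generator, where $-\beta$ is the operating slope.
- We construct sources with one-shot gap $\ln m-O(1)$. They also show that the logarithmic term of [2] is needed in full for squared error.

### D. Notation

Information is measured in nats, and $\gamma\approx0.577$ is Euler's constant. The letters $c,C$, with or without primes, denote positive absolute constants. All sources satisfy $\mathbb E\|X\|^2<\infty$, and $D_{\max}=\min_y\mathbb E\,\mathsf d(X,y)$.

The lower bounds use the Euclidean norm. The bounds of Section IV hold for any norm, including the $\ell^p$ norms considered in [1]. We often use
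$$\mathsf d(x,z)\le2\mathsf d(x,y)+2\mathsf d(y,z).\tag{2}$$

## II. Problem Formulation

A code for i.i.d. samples $X_1,\dots,X_M$ uses common randomness $U$ independent of the samples. The encoder, which may be randomized, produces an index $K\in\mathbb N$. The decoder computes $\hat X_1,\dots,\hat X_M$ from $(K,U)$. Define
$$H_M(D)=\inf\Big\{H(K\mid U):\ \sum_{l=1}^M\mathbb E\,\mathsf d(X_l,\hat X_l)\le MD\Big\}.$$
The usual converse gives $H_M(D)\ge MR(D)$, and both sides vanish for $D\ge D_{\max}$. Using a prefix code costs at most one bit. Removing $U$ costs at most one more, as in [2, Thm. 2].

For a distribution $Q$ on $\mathbb R^m$ and $\beta>0$, put
$$\jmath(x)=-\ln\int e^{-\beta\mathsf d(x,y)}Q(dy),\qquad\imath(x,y)=\jmath(x)-\beta\mathsf d(x,y).$$
The *Gibbs pair* of $(Q,\beta)$ is $(X,Y)\sim e^{\imath(x,y)}P_X(dx)Q(dy)$. If $D=\mathbb E\,\mathsf d(X,Y)$, then
$$\mathbb E\,\imath(X,Y)=\mathbb E\,\jmath(X)-\beta D=R(Q,D)$$
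is the rate function that NERD minimizes over $Q$. The following facts are classical, and a short proof is included in the Appendix.

**Lemma 1 (Optimality Conditions, cf. [17]).** *For $0<D<D_{\max}$, the infimum in (1) is attained, with distortion exactly $D$, by the Gibbs pair of some $(Q,\beta)$. Here $-\beta$ is a subgradient of $R$ at $D$, and*
$$\mathbb E\,e^{\imath(X,z)}\le1\quad\text{for every }z\in\mathbb R^m.\tag{3}$$

## III. The Worst-Case Gap

**Definition 1.** For squared Euclidean error, $\Gamma(m,M,r)$ is the supremum of $H_M(D)-MR(D)$ over all sources on $\mathbb R^m$ and all $D>0$ with $R(D)\le r$.

Our main result evaluates $\Gamma$. It is proved in the Appendix from the results of Sections IV and V.

**Theorem 1 (Worst-Case Gap).** *Let $\Phi=\min\{Mr,\sqrt{Mrm},m\sqrt M\}$. For all integers $m,M\ge1$ and all real $r\ge1$,*
$$\ln\Phi-C\ \le\ \Gamma(m,M,r)\ \le\ \ln\Phi+3.2.$$
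*Moreover, for every source on $\mathbb R^m$ and every $D>0$,*
$$H_M(D)\le MR(D)+\ln m+\tfrac12\ln M+2.28.\tag{4}$$

There are three regimes.

| Regime | Worst-case gap per block, up to $O(1)$ |
|---|---|
| $Mr\le m$ | $\ln(Mr)$ |
| $r\le m\le Mr$ | $\frac12\ln(Mrm)$ |
| $m\le r$ | $\ln m+\frac12\ln M$ |

The bound of [2] is therefore sharp, up to a constant, until the rate of the whole block reaches the dimension of one sample. Beyond that point, its coefficient of $\ln M$ is twice too large.

For $m=1$, (4) says that every i.i.d. real source can be coded within $(\frac12\log_2M+3.3)/M$ bits per sample of $R(D)$. No density or high-rate assumption is needed.

## IV. Operational Lossy Source Codes

### A. An Entropy Model That Reads the Codebook

NERD-RCC codes its index with a fixed Zipf law, which spends about $\ln R(D)$ nats on the order of magnitude of the index. The decoder, however, also knows the candidates. A candidate in a sparse region of $Q$ can win with a large index, while one in a dense region rarely can. Algorithm 1 uses this information. Apart from Step 3, it is the Poisson version of NERD-RCC.

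> **Algorithm 1: Reverse channel coding with a candidate-dependent entropy model**
>
> **Input:** $Q$, $\beta$, positive probability densities $p(\cdot\mid y)$ on $\mathbb R$, and a sample $x$.
>
> 1. From $U$, both sides draw $Y_1,Y_2,\ldots$ i.i.d. from $Q$ and the arrival times $W_1<W_2<\cdots$ of an independent unit-rate Poisson process.
> 2. The encoder computes $K=\arg\min_i\{\beta\mathsf d(x,Y_i)+\ln W_i\}$.
> 3. With $w_i=p(\ln W_i\mid Y_i)/W_i$, the index is entropy coded using the probabilities $w_i/\sum_jw_j$.
> 4. The decoder outputs $Y_K$.

**Proposition 1.** *Let $(X,Y)$ be the Gibbs pair of any $(Q,\beta)$, with distortion $D$. If $b\ge\mathbb E|\imath(X,Y)-a(Y)|+3/2$ for some function $a$, then*
$$H_1(D)\le R(Q,D)+\ln(2eb)-\gamma.\tag{5}$$
*If $V=\mathbb E\operatorname{Var}(\imath(X,Y)\mid Y)$ is finite, then*
$$H_M(D)\le MR(Q,D)+\tfrac12\ln\!\big(2\pi e(MV+\pi^2/6)\big)-\gamma.\tag{6}$$

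*Remark 1.* Variation of the information density that can be predicted from the reproduction costs nothing.

*Proof.* Fix $x$. By the mapping theorem, the points $(W_ie^{-\imath(x,Y_i)},Y_i)$ form a Poisson process with intensity $ds\otimes P_{Y|X=x}$, and $K$ selects its first point [2]. Hence $(X,Y_K)$ is the Gibbs pair, and
$$\ln W_K=\imath(X,Y_K)+\ln S,$$
where $S\sim\mathrm{Exp}(1)$ is independent of $(X,Y_K)$. The variable $\ln S$ has mean $-\gamma$ and variance $\pi^2/6$, so $\mathbb E|\ln S|<3/2$.

Campbell's formula gives
$$\mathbb E\sum_iw_i=\int Q(dy)\int_0^\infty p(\ln t\mid y)\,\frac{dt}t=1.$$
Bounding entropy by cross-entropy and using $\ln v\le v-1$,
$$H(K\mid U)\le\mathbb E\Big[-\ln w_K+\sum_jw_j-1\Big]=R(Q,D)-\gamma-\mathbb E\ln p\big(\imath(X,Y)+\ln S\mid Y\big).$$
A Laplace density with center $a(y)$ and scale $b$ gives (5).

For (6), apply the same argument to the whole block, with $Q^{\otimes M}$ and additive distortion. Take $p$ Gaussian, with mean $\sum_l\mathbb E[\imath(X,Y)\mid Y=y_l]-\gamma$ and variance $MV+\pi^2/6$. ∎

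### B. A Guarantee in Terms of the Slope

We predict the information density by
$$g(y)=-\ln\int e^{-2\beta\mathsf d(y,y')}Q(dy')\in[0,\infty).$$
This is the function $\jmath$ at twice the slope, evaluated at the candidate. It depends only on $\beta$ and the generator. By (2), $\jmath(x)\le2\beta\mathsf d(x,y)+g(y)$, and therefore
$$\xi:=\imath(X,Y)-g(Y)\le\beta\mathsf d(X,Y).\tag{7}$$

**Theorem 2 (Any Generator).** *If the Gibbs pair of $(Q,\beta)$ has distortion $D$, then*
$$H_1(D)\le R(Q,D)+\ln(1+\beta D)+3.5.$$

*Remark 2.* For the pair in Lemma 1, convexity gives $\beta D\le2[R(D/2)-R(D)]$. The overhead is thus logarithmic in the extra rate needed to halve the distortion. The ambient dimension does not enter.

*Proof.* Let $Y'$ be a conditionally independent copy of $Y$ given $X$. For all $x$ and $y$,
$$e^{-g(y)}=\mathbb E\big[e^{-\imath(x,Y')-2\beta\mathsf d(y,Y')}\mid X=x\big].$$
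Jensen's inequality and (2) give
$$\mathbb E g(Y)\le R(Q,D)+2\beta\,\mathbb E\,\mathsf d(Y,Y')\le R(Q,D)+8\beta D.$$
Thus $\mathbb E\xi\ge-8\beta D$. By (7), $\mathbb E|\xi|=2\mathbb E\xi^+-\mathbb E\xi\le10\beta D$. Apply (5) with $a=g$ and $b=10(1+\beta D)$. ∎

### C. A Guarantee in Terms of the Dimension

To obtain the coefficient $\frac12$ for blocks, we need a second moment. The optimality condition (3) supplies one. The proof is in the Appendix.

**Theorem 3 (Universal Variance Bound).** *The pair in Lemma 1 satisfies*
$$\mathbb E\operatorname{Var}(\imath(X,Y)\mid Y)\le\min\{16m^2,\ 48m(R(D)+1)\}.$$

## V. Lower Bounds

### A. A Converse for General Sources

**Proposition 2.** *Let $\beta>0$, let $\jmath$ be any $P_X$-integrable function, and put $\imath=\jmath-\beta\mathsf d$. Assume $\mathbb Ee^{\imath(X,y)}\le1$ for all $y$. For $\theta_0\in(0,1]$, define*
$$\omega=\frac2{\theta_0}\sup_y\int_{-\theta_0}^{\theta_0}\big|\mathbb E\,e^{(1+\mathrm i\theta)\imath(X,y)}\big|\,d\theta.$$
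*Then every one-shot code satisfies*
$$H(K\mid U)+\beta\,\mathbb E\,\mathsf d(X,\hat X)\ge\mathbb E\,\jmath(X)+\ln(1/\omega)-1.$$

*Remark 3.* With the pair in Lemma 1, this reads $H_1(D)\ge R(D)+\ln(1/\omega)-1$. Block codes are covered by treating the block as one vector.

*Proof.* Fix $y$, and define the finite measure $\pi(B)=\mathbb E[e^{\imath(X,y)};\ \imath(X,y)\in B]$. The kernel
$$F(v)=\frac1{\theta_0}\int_{-\theta_0}^{\theta_0}\Big(1-\frac{|\theta|}{\theta_0}\Big)e^{\mathrm i\theta v}d\theta=\Big(\frac{\sin(\theta_0v/2)}{\theta_0v/2}\Big)^2$$
is nonnegative and exceeds $0.9$ on $[0,1]$. Integrating $F(v-s)$ against $\pi$ gives $\pi([s,s+1])\le\omega/1.8$. Hence, for all real $s$,
$$\mathbb P(\imath(X,y)\ge s)\le\sum_{k\ge0}e^{-s-k}\frac{\omega}{1.8}\le\omega e^{-s}.$$

Now condition on $U$, and consider an index with probability $q>0$ and reproduction $y$. Given that index, $\imath(X,y)\ge s$ has probability at most $\omega e^{-s}/q$. The conditional mean of $\imath(X,y)$ is therefore at most $\ln(\omega/q)+1$. Average over the index and $U$. ∎

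### B. Gaussian Sources

Let $X\sim\mathcal N(0,\operatorname{diag}(\sigma_k^2))$ and $0<D<D_{\max}$. Let $\lambda$ be the reverse water-filling level, so that $\beta=1/(2\lambda)$, and put $s_k=(1-\lambda/\sigma_k^2)^+$.

**Corollary 1.** *For this source,*
$$\tfrac12\ln\Big(M\sum_ks_k^2\Big)-3.4\le H_M(D)-MR(D)\le\tfrac12\ln\Big(M\sum_ks_k+\frac{\pi^2}6\Big)+0.85.$$

*Proof.* In a coordinate with $s_k>0$, weighting the source by $e^{\imath(\cdot,y)}$ gives the law of $y+\sqrt\lambda Z$, with $Z$ standard normal. Up to a function of $y$, the information density then equals $y\sqrt\lambda Z/\sigma_k^2-s_kZ^2/2$.

Its variance, averaged over $Y\sim\mathcal N(0,s_k\sigma_k^2)$, is $s_k-s_k^2/2$. So (6) gives the upper bound.

For every $y$ and $|\theta|\le1$, its characteristic function has modulus at most $(1+s_k^2\theta^2)^{-1/4}\le e^{-s_k^2\theta^2/8}$. The other coordinates contribute factors of modulus at most one. Thus $\omega\le2(8\pi/(M\sum_k s_k^2))^{1/2}$ for the block, and Proposition 2 gives the lower bound. ∎

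Gaussian sources therefore lose at most $\frac12\ln(mM)+O(1)$.

### C. Extremal Sources

To reach $\ln m$, we use two kinds of coordinate. They have the same optimal reproduction distribution at the same slope, but carry different amounts of information.

Put $a_2=\ln3$ and $\beta=\frac45\ln3$, and define $a_1>0$ by $a_1\tanh a_1=2\beta$. Then
$$ka_k\tanh a_k=2\beta,\qquad k=1,2.\tag{8}$$
A *coordinate of type $k$* is generated as follows. Draw a uniform sign $Y$. Given $Y$, draw independent signs $B_1,\dots,B_k$ with $\mathbb P(B_t=b\mid Y)=e^{a_kbY}/(2\cosh a_k)$. Set $X=\frac{a_k}{2\beta}\sum_tB_t$, so that $|X|<2$.

For both types and $y=\pm1$, Bayes' rule gives $\mathbb P(Y=y\mid X=x)=\frac12e^{\imath_0(x,y)}$, where
$$\imath_0(x,y)=\jmath_0(x)-\beta(x-y)^2,\qquad\jmath_0(x)=\beta(x^2+1)-\ln\cosh(2\beta x).\tag{9}$$

Let $I_k=I(X;Y)$ for type $k$, and let $h_2$ be binary entropy in bits. For type 1, $a_1>2\beta$ makes the crossover probability less than $1/32$, so $H(Y\mid X)<h_2(1/32)<0.21$ bits. For type 2, the crossover probability is $1/10$, so $H(Y\mid X)=0.18+0.82\,h_2(1/82)>0.25$ bits. Hence
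$$\delta:=I_1-I_2\in(0,1).$$

A *run of length $n$* has a change point $J$, uniform on $\{0,\dots,n\}$. Given $J$, its coordinates are independent, with the first $J$ of type 1 and the rest of type 2. A *hard vector of length $\nu$* consists of two independent runs, of lengths $\lceil\nu/2\rceil$ and $\lfloor\nu/2\rfloor$. The change points shift the information density by an amount of order $\nu$, and the signs $Y$ reveal nothing about them.

**Theorem 4 (Extremal Sources).** *Let $N$ take values in $\{0,\dots,m\}$, with $\mathbb EN>0$, and let $N_1,\dots,N_M$ be independent copies. There exist a finitely supported source on $\mathbb R^m$ and a $D>0$ such that $R(D)\le H(N)+\mathbb EN$ and*
$$H_M(D)-MR(D)\ge\tfrac12\,\mathbb E\ln\Big(1+\sum_{l=1}^MN_l^2\Big)-C.$$

The proof, given in the Appendix, uses a hard vector of random length $N$. Taking $N=m$ gives a gap of at least $\ln m+\frac12\ln M-C$. In that case $R(D)$ and $\beta D$ are both $O(m)$. The coefficient of the logarithm therefore cannot be reduced in [2] or in Theorem 2.

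## VI. Discussion and Open Problems

### A. Individual Datasets

Theorem 1 concerns the worst case, and we have not evaluated its constant $C$. It does not decide whether the particular gaps measured in [1] are unavoidable. Proposition 2 applies to individual sources, but using it on images requires certifying a supremum over all reproductions.

It would also be useful to know which sources share the Gaussian coefficient $\frac12$. Log-concave sources are a natural first case.

### B. Computation

Algorithm 1 uses an infinite candidate list and exact values of $g$. It inherits the search cost of NERD-RCC. We have not analyzed the effect of truncating the list or of estimating $g$ from generator samples.

## VII. Conclusion

We determined the worst-case cost of short blocks under squared error, up to an absolute constant. Over all rates it is $\ln m+\frac12\ln M+O(1)$ nats per block. Reverse channel coding attains this bound once its entropy model accounts for the location of each candidate, and sources with hidden change points show that no code has a better worst case beyond the constant.

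## Appendix: Proofs

### A. Proof of Lemma 1

The couplings allowed in (1) form a tight, weakly closed set, and mutual information is weakly lower semicontinuous. So a minimizer exists. Since $D<D_{\max}$, it is not a product measure, and $R(D)>0$.

The function $R$ is finite and convex on $(0,\infty)$ and vanishes at $D_{\max}$. It therefore has a subgradient $-\beta<0$ at $D$. Every channel then satisfies $I+\beta\,\mathbb E\mathsf d\ge R(D)+\beta D$. In particular, the minimizer has distortion exactly $D$.

Write $L(Q')=\mathbb E\,\jmath(X)$, with $\jmath$ computed from $Q'$. Applying the last inequality to the Gibbs pair of $Q'$ gives $L(Q')\ge R(D)+\beta D$. If $Q$ is the output marginal of the minimizer, then
$$R(D)+\beta D=L(Q)+D_{\mathrm{KL}}\big(P_{X,Y}\,\|\,e^{\imath}P_X\otimes Q\big).$$
So the divergence vanishes and $Q$ minimizes $L$.

Comparing $Q$ with $(1-\epsilon)Q+\epsilon\delta_z$ gives
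$$\mathbb E\big[\epsilon^{-1}\ln(1-\epsilon+\epsilon e^{\imath(X,z)})\big]\le0.$$
For $\epsilon\le\frac12$ the integrand is bounded below, and it increases to $e^{\imath(X,z)}-1$ as $\epsilon\downarrow0$. Monotone convergence gives (3). ∎

### B. Proof of Theorem 3

Rescale the norm so that $\beta=1$. The integral $\int e^{-t\mathsf d(x,z)}dz$ does not depend on $x$ and is proportional to $t^{-m/2}$. Write $\Delta=\mathsf d(X,Y)$.

*Upper tail of $\xi$.* By (2),
$$e^{-\mathsf d(x,z)-\mathsf d(z,y)/4}\ge e^{-3\mathsf d(x,z)/2}\,e^{-\mathsf d(x,y)/2}.$$
Multiply (3) by $e^{-\mathsf d(z,y)/4}$ and integrate over $z$. This gives $\mathbb E\,e^{\jmath(X)-\mathsf d(X,y)/2}\le6^{m/2}$ for every $y$. Integrating against $Q(dy)$ and using (7),
$$\mathbb Ee^{\xi/2}\le\mathbb Ee^{\Delta/2}\le6^{m/2}.\tag{10}$$

*Lower tail of $\xi$.* Let $q(z)=\int e^{-4\mathsf d(z,y)}Q(dy)$. By (2), for all $x,y,z$,
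$$e^{-g(y)}\ge e^{-4\mathsf d(y,z)}q(z),\qquad\tfrac12\mathsf d(x,y)\ge\tfrac14\mathsf d(x,z)-\tfrac12\mathsf d(y,z).$$
Therefore
$$e^{g(y)-\mathsf d(x,y)/2}\,e^{-17\mathsf d(y,z)/2}\le\frac{e^{-4\mathsf d(y,z)}}{q(z)}\,e^{-\mathsf d(x,z)/4}.$$
Integrating against $Q(dy)\,dz$ gives $\int e^{g(y)-\mathsf d(x,y)/2}Q(dy)\le34^{m/2}$. The Gibbs pair has density $e^\imath$ relative to $P_X\otimes Q$, so averaging over $x$ gives $\mathbb Ee^{-\xi-\Delta/2}\le34^{m/2}$.

By Cauchy–Schwarz and (10), $\mathbb Ee^{-\xi/2}\le204^{m/4}$. Since $6^{1/2}+204^{1/4}<e^2$,
$$\mathbb E\big[e^{\xi/2}+e^{-\xi/2}\big]\le e^{2m}.\tag{11}$$

*First bound.* The function $t\mapsto\cosh(\sqrt t/2)$ is convex and increasing on $[0,\infty)$. By (11), $\mathbb E\cosh(\xi/2)\le\cosh(2m)$. Jensen's inequality gives $\mathbb E\xi^2\le16m^2$. The conditional mean is the best predictor of $\imath$ from $Y$, so the first bound follows.

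*Second bound.* Put $A=16m$ and $\tilde g=g\,\mathbf 1\{g>2A\}$. There are three cases.

- If $|\xi|\le A$ and $g(Y)>2A$, then $\imath>A$, so $(\imath-\tilde g)^2=\xi^2\le A|\imath|$.
- If $|\xi|\le A$ and $g(Y)\le2A$, then $|\imath|\le3A$, so $(\imath-\tilde g)^2=\imath^2\le3A|\imath|$.
- If $|\xi|>A$, then $|\imath-\tilde g|\le3|\xi|$.

Since $t^2e^{-t/2}$ decreases for $t\ge4$, (11) gives
$$\mathbb E[\xi^2;\ |\xi|>A]\le256m^2e^{-6m}<1.$$
Also, $t\ln(1/t)\le1/e$ shows that the negative part of $\imath$ has mean at most $1/e$. Hence
$$\mathbb E|\imath|\le\mathbb E\,\imath+2/e.\tag{12}$$
Together these give
$$\mathbb E(\imath-\tilde g(Y))^2\le48m(R(D)+2/e)+9\le48m(R(D)+1).\qquad∎$$

### C. Proof of Theorem 4

Given $N$, let $\tilde X$ be a hard vector of length $N$ and let $\tilde Y$ be its vector of signs. Pad both with zeros to length $m$. Put
$$X=\Lambda Ne_1+\tilde X,\qquad D=\mathbb E\|\tilde X-\tilde Y\|^2>0,$$
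where $e_1$ is the first basis vector and $\Lambda$ is large. Note that $D$ does not depend on $\Lambda$.

The posterior (9) is the same for both types. Given $N$, the posterior of $\tilde Y$ is therefore the product of these posteriors, whatever the change points are. Thus
$$I_0:=I(\tilde X;\tilde Y\mid N)=\mathbb E\sum_{j\le N}\jmath_0(\tilde X_j)-\beta D\le\mathbb EN\cdot\ln2.$$
The reproduction $\Lambda Ne_1+\tilde Y$ shows that $R(D)\le H(N)+I_0$.

Now take any block code with total distortion at most $MD$, and write $\mathbf N=(N_1,\dots,N_M)$. Rounding the first coordinate of each $\hat X_l/\Lambda$ recovers $\mathbf N$, except with probability at most $MD/(\Lambda/2-2)^2$. By Fano's inequality, we can fix $\Lambda$ so that $H(\mathbf N\mid K,U)\le1$ for all such codes. Then
$$H(K\mid U)\ge MH(N)-1+H(K\mid U,\mathbf N).$$

Condition on $\mathbf N$, subtract the shifts, and discard the padding coordinates. This does not increase the distortion. Apply Proposition 2 to the remaining coordinates, with $\jmath$ equal to the sum of $\jmath_0$ over them.

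Put $\Sigma=\sum_lN_l^2$. By Lemma 2 below, the integrand defining $\omega$ is at most
$$\prod_l(1+cN_l^2\theta^2)^{-1}\le(1+c\Sigma\theta^2)^{-1}.$$
Hence $\omega\le C(1+\Sigma)^{-1/2}$. Averaging over $\mathbf N$ gives
$$H(K\mid U,\mathbf N)\ge MI_0+\tfrac12\mathbb E\ln(1+\Sigma)-C'.$$
The theorem follows because $H(N)+I_0\ge R(D)$. ∎

**Lemma 2.** *There are absolute constants $c>0$ and $\theta_0\in(0,1]$ such that a hard vector of length $\nu$ satisfies*
$$\Big|\mathbb E\exp\Big((1+\mathrm i\theta)\sum_{j\le\nu}\imath_0(X_j,y_j)\Big)\Big|\le\frac1{1+c\nu^2\theta^2}$$
*for all $y\in\mathbb R^\nu$ and $|\theta|\le\theta_0$.*

*Proof.* **One coordinate.** For $X$ of type $k$, define
$$\phi_k(y,\theta)=e^{-\mathrm i\theta I_k}\,\mathbb E\,e^{(1+\mathrm i\theta)\imath_0(X,y)}.$$
This function is smooth and even in $y$, so we may take $y\ge0$. Summing over $B_1,\dots,B_k$ gives
$$G_k(y):=\phi_k(y,0)=e^{-\beta(y^2-1)}\Big(\frac{\cosh(a_ky)}{\cosh a_k}\Big)^k.$$

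The derivative $(\ln G_k)'(y)=ka_k\tanh(a_ky)-2\beta y$ is strictly concave on $[0,\infty)$. By (8), it vanishes at $0$ and $1$. So $G_k$ increases strictly on $[0,1]$ and decreases strictly afterwards, with $G_k(1)=1$ and $G_k''(1)<0$. In particular, $|\phi_k|\le G_k\le1$.

Weighting the law of $X$ by $e^{\imath_0(\cdot,1)}$ gives its law given $Y=1$. Under this law, $\imath_0(X,1)=\ln(1+\tanh(2\beta X))$ has mean $I_k$, by symmetry, and a variance $v_k>0$. Therefore $\phi_k$ has value one and zero gradient at $(1,0)$.

The function $|\phi_k|^2$ is even in $\theta$, so its Hessian at $(1,0)$ is $\operatorname{diag}(2G_k''(1),-2v_k)$. This is negative definite. On some rectangle $|y-1|\le\eta$, $|\theta|\le\theta_0\le1$, Taylor's theorem gives
$$|\phi_k-1|\le C\big((y-1)^2+\theta^2\big),\qquad1-|\phi_k|\ge c\big((y-1)^2+\theta^2\big).$$
For $y\ge0$ with $|y-1|>\eta$, we have $|\phi_k|\le G_k\le1-c$. Combining the two ranges, there is an absolute $C_0$ such that
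$$|\phi_1-\phi_2|\le C_0\big(1-\max(|\phi_1|,|\phi_2|)\big)\quad\text{for all }y\text{ and }|\theta|\le\theta_0.\tag{13}$$

**One run.** Consider a run of length $n\ge1$, and put $\zeta=e^{\mathrm i\delta\theta}$. The modulus of its transform is
$$\psi=\Big|\frac1{n+1}\sum_{J=0}^n\zeta^Jz_J\Big|,\qquad z_J=\prod_{j\le J}\phi_1(y_j,\theta)\prod_{j>J}\phi_2(y_j,\theta).$$
Let $\rho_j=\max_k|\phi_k(y_j,\theta)|$ and $\rho=\prod_j\rho_j$. Then $\psi\le\rho\le1$, and (13) gives
$$\sum_{J=1}^n|z_J-z_{J-1}|\le C_0\sum_{J=1}^n(1-\rho_J)\prod_{j<J}\rho_j=C_0(1-\rho).\tag{14}$$
Summation by parts now yields, for $\theta\ne0$,
$$\psi\le\frac{2(1+C_0)}{(n+1)|1-\zeta|}\le\frac C{n|\theta|}.\tag{15}$$

Next let $\kappa=|(n+1)^{-1}\sum_J\zeta^J|$. Replacing each $z_J$ by $z_0$ and using (14) gives
$$\psi\le\kappa+C_0(1-\rho)\le\kappa+C_0(1-\psi).$$
Thus $1-\psi\ge(1-\kappa)/(1+C_0)$.

Suppose $n\delta|\theta|\le\pi$, and let $J'$ be an independent copy of $J$. Then
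$$1-\kappa^2=\mathbb E\big[1-\cos(\delta\theta(J-J'))\big]\ge cn^2\theta^2.$$
If instead $n\delta|\theta|>\pi$, then $\kappa\le1/((n+1)|\sin(\delta\theta/2)|)<0.7$, because $\delta|\theta|\le1$. In both cases,
$$\psi\le1-c\min(1,n^2\theta^2).\tag{16}$$
Use (15) when $n|\theta|\ge2C$ and (16) otherwise. For a small enough $c'\le1$, this gives $\psi\le(1+c'n^2\theta^2)^{-1/2}$.

**Two runs.** If $\nu\ge2$, both runs have length at least $\nu/3$. Multiplying their bounds proves the lemma with $c=c'/9$. For $\nu=1$, use $(1+t)^{-1/2}\le(1+t/9)^{-1}$ for $0\le t\le1$. The case $\nu=0$ is trivial. ∎

### D. Proof of Theorem 1

*Upper bounds.* We may assume $D<D_{\max}$ and take the pair in Lemma 1.

- Substituting $V\le16m^2$ in (6) gives (4).
- If $R(D)\le r$ and $r\ge1$, then $V\le96mr$. Now (6) bounds the gap by $\frac12\ln(Mrm)+3.2$.
- Apply (5) to the whole block with $a=0$ and $b=MR(D)+3$, which is allowed by (12) for the block. This bounds the gap by $\ln(Mr)+2.6$.

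*Lower bound.* Put $\mu=\min(r/18,m)$. If $M\mu<1$, then $\Phi<18$, and $\Gamma\ge0$ suffices. Otherwise, set
$$n=\min(m,\lfloor M\mu\rfloor),\qquad\epsilon=\min(1,\mu/n),\qquad N=\big\lfloor n\min(1,e^{1-T/\epsilon})\big\rfloor,$$
where $T$ is uniform on $[0,1]$. Then $M\epsilon\ge1$ and $0<\mathbb EN\le2n\epsilon\le r/9$.

The geometric law maximizes entropy on the nonnegative integers at a given mean. With $\ln(1+t)\le\sqrt t$, this gives $H(N)\le2\sqrt{\mathbb EN}$. The source in Theorem 4 therefore has $R(D)\le\frac23\sqrt r+r/9\le r$.

Let $T_1,\dots,T_M$ generate $N_1,\dots,N_M$. Let $T_*=\min_lT_l$, and let $L$ count the indices with $T_l\le\epsilon$. Then
$$1+\sum_lN_l^2\ge\tfrac12(1+L)\,n^2e^{-2T_*/\epsilon}.$$
For $L\ge1$, this follows from $\sum_l N_l^2\ge Ln^2$. For $L=0$, it follows from $1+\lfloor t\rfloor^2\ge t^2/2$, applied to the largest $N_l$.

Since $L$ is binomial, $\mathbb E(1+L)^{-1}\le1/(M\epsilon)$. Jensen's inequality gives $\mathbb E\ln(1+L)\ge\ln(M\epsilon)$. Also, $\mathbb ET_*=1/(M+1)\le\epsilon$. Theorem 4 now yields
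$$\Gamma(m,M,r)\ge\tfrac12\ln(M\epsilon n^2)-C.$$

Finally, $n\ge\frac12\min(m,M\mu)\ge\mu/2$, so
$$M\epsilon n^2=Mn\min(n,\mu)\ge\tfrac14M\mu\min(m,M\mu)\ge(\Phi/36)^2.$$
The last step uses $\Phi^2=M\mu'\min(m,M\mu')$, where $\mu'=\min(r,m)\le18\mu$. ∎
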